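# One Patch Determines the Inverse Light Transport of a Lambertian Building with a Simple Polygonal Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for acquiring inverse light transport assume that the projector and camera cover the scene. We show that, for a large class of scenes, an arbitrarily small patch carries all the information. Consider a closed Lambertian building with a horizontal floor and ceiling and vertical walls. Its floor plan is any simple polygon, and its albedo is any measurable function bounded away from 0 and 1. We prove that, among such buildings, the steady-state light transport within one patch where a wall meets the floor determines the plan, the height and the albedo of every surface. It therefore determines the forward and inverse light transport of the whole building, including parts that lie around arbitrarily many corners.

Among buildings whose albedo is constant on finitely many polygonal tiles, a single photograph of the patch suffices: almost every random pattern distinguishes all of them at once. Both results are uniqueness theorems for exact data. We give no stability estimate or reconstruction algorithm. The proofs are in the supplementary material at the end.

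## 1 Introduction

The inverse of a scene's light transport cancels interreflections and separates an image into bounces [22]. Chu, Ng, Pahwa, Quek and Huang [5] asked how little has to be measured to obtain this inverse. They recover it from random patterns when it is sparse and the column submatrices of the forward transport are well conditioned. They leave open the transports that are non-square, or nearly low-rank and not diagonally dominant.

Such transports arise whenever part of the scene is out of view. In a building, one can light and photograph a small patch, while light also passes through rooms that the patch does not see. The transport from the patch to those rooms is non-square and nearly low-rank, and the geometry that produces it is unknown. What do the measurements say about the inverse transport of the whole scene?

In this work we show that exact measurements determine it, for Lambertian buildings with vertical walls over a simple polygonal plan and a patch at the foot of a wall (Theorem 3.1). The model includes all bounces and all occlusions. The albedo need only be measurable and bounded away from 0 and 1. For tiled albedos, one photograph is enough (Theorem 3.2).

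The main difficulty is occlusion. Shadows make irradiance non-analytic, which blocks the usual continuation arguments. In a building, however, the contribution of each shadow is analytic along the lines through the corner that casts it. We use this to separate the shadows from one another and then to remove them.

## 2 Previous Work

### 2.1 Inverse light transport computation and acquisition

Seitz et al. [22] introduced inverse light transport, and Bai et al. [1] developed its duality with rendering. The number of photographs can be reduced by compressive sensing [5, 19] or by optical iteration [18]. Jambulapati et al. [12] recover a spectral approximation of a symmetric M-matrix from polylogarithmically many adaptive products with its inverse. These methods recover transport between the points that are lit and observed. Work on shape from interreflections [3, 16] likewise concerns surfaces in view.

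### 2.2 Imaging around corners

Time-resolved methods recover hidden shape from path lengths [25]; see [20] for recent theory. Steady-state methods use known edges or occluders [2, 24], or specular cues and learned priors [4]. Chen et al. [4] suggest that interreflections might turn every surface into a sensor. Our proof makes that idea precise. Chung [6] studies source recovery around a single corner in a scattering medium. We know of no earlier theorem that recovers an unknown plan and albedo around arbitrarily many corners from steady-state data.

### 2.3 Inverse boundary problems

Theorem 3.1 is an analogue for radiosity of uniqueness from local data in the Calderón problem, known for fractional equations [9] and recently announced for smooth metrics [17]. Those results concern equations without a visibility term.

We borrow several ideas. Growing a known region by approximation goes back to Kohn and Vogelius [15]. Comparing operator ranges comes from Kirsch's factorization method [14]. We also use axially symmetric potential theory [26], a one-sided relative of Hanges' propagation of analyticity [10], and the dimension count of Sauer, Yorke and Casdagli [21].

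## 3 Inverse Transport from a Patch

### 3.1 Buildings and invertibility of their transport

A *building* consists of a domain $\Omega=P\times(0,H)$, where $P$ is the interior of a simple polygon, and a measurable albedo $\rho$ on $S=\partial\Omega$ with $0<\rho_-\le\rho\le\rho_+<1$. The bounds need not be known. The *faces* are the floor, the ceiling and the walls. The *foot* is $\partial P\times\{0\}$.

Two points of $S$ *see* each other if the open segment between them lies in $\Omega$. With inward normals $n_x$, put

$$k(x,y)=\frac{(n_x\cdot(y-x))\,(n_y\cdot(x-y))}{\pi|x-y|^4},\qquad Kb(x)=\int_{y\text{ seen from }x}k(x,y)\,b(y)\,dy .$$

An illumination pattern $l$ produces the radiosity $c=\rho(l+Kc)$. Thus $c=Tl$, where

$$T=\sum_{j\ge0}(\rho K)^j\rho,\qquad T^{-1}=\rho^{-1}-K. \tag{1}$$

The operator $K$ has a symmetric nonnegative kernel, and $K1=1$. Hence $T$ is bounded on $L^\infty(S)$, and is bounded, self-adjoint and coercive on $L^2(S)$.

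A *window* $\Gamma$ is the part of $S$ in an open ball centred on the foot, whose closure meets only the floor and one wall. It may be arbitrarily small. For $\Sigma\subset S$, let $T_\Sigma$ be the compression of $T$ to $L^2(\Sigma)$. Lighting the window with $l$ and photographing it gives $T_\Gamma l$.

### 3.2 Reconstruction condition for the inverse transport

Primes refer to a second building.

#### 3.2.1 When is the solution unique?

**Theorem 3.1.** *Let two buildings have the same window $\Gamma$. If $T_\Gamma=T'_\Gamma$, or more generally if $T_\Gamma-T'_\Gamma$ has finite rank, then $P=P'$, $H=H'$ and $\rho=\rho'$ almost everywhere.*

By (1), the window therefore determines $T$, $T^{-1}$ and every bounce image under every illumination of the building.

The proof enlarges the region on which the two transports are known to agree. Fix an integer $r$ bounding the rank of $T_\Gamma-T'_\Gamma$.

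**Definition 3.1.** A relatively open set $\Sigma\subset S$ is *shared* if $\Omega$ and $\Omega'$ coincide near each of its points. It is *matched* if also $T_\Sigma-T'_\Sigma$ has rank at most $r$. A *sensor* is an open subset $\Delta\subset\Sigma$ of one face. Functions $b\in L^2(S)$ and $b'\in L^2(S')$ are *partners* if $b=b'$ on $\Sigma$ and $Kb=K'b'$ on $\Delta$.

**Lemma 3.1.** *Let $\Sigma$ be matched and fix a sensor.*

1. *$\rho=\rho'$ almost everywhere on $\Sigma$.*
2. *Some $b$ that is not smooth on any open set has a partner. The same holds with the buildings exchanged.*
3. *Let $U_1\supset U_2\supset\cdots$ be shared sets. If every pair of partners agrees on some $U_i$, then some $\Sigma\cup U_i$ is matched.*

This turns the nonlinear inverse problem into a linear question about partners. The union of a chain of matched sets is matched, so $\Gamma$ lies in a maximal matched set.

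**Lemma 3.2.** *A maximal matched set containing $\Gamma$ contains the whole foot, and $\Omega=\Omega'$.*

Here the wall and the floor take turns as sensors for each other. This carries the known region along each wall and around each corner.

**Lemma 3.3.** *In any building, suppose that $d\in L^2(S)$ vanishes near the foot and that $Kd$ vanishes on the floor near the foot. Then $d=0$ on the walls and the ceiling.*

Theorem 3.1 follows. Let $\Sigma$ be a maximal matched set containing $\Gamma$, and take its floor part as the sensor. By Lemma 3.2, $K=K'$, and Lemma 3.3 applies to the difference of any partners. By Lemma 3.1(3) and maximality, $\Sigma$ contains the walls and the ceiling. Turning the building upside down shows that it contains the floor too. Lemma 3.1(1) gives $\rho=\rho'$.

#### 3.2.2 When does one photograph suffice?

Call a building *tiled* if each face is divided into finitely many polygons of constant albedo. List as $Q_1,Q_2,\dots$ the dyadic squares of the two planes of $\Gamma$ that lie in $\Gamma$. With $\xi_j$ independent and uniform on $[0,1]$, define the nonnegative bounded pattern

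$$l=\sum_{j\ge1}2^{-j}\xi_j\mathbf 1_{Q_j}. \tag{2}$$

**Theorem 3.2.** *With probability one, any two different tiled buildings with window $\Gamma$ give different photographs $T_\Gamma l$.*

The same pattern works for all tiled buildings. The numbers of walls and tiles, and their positions, are unknown and unrestricted.

## 4 Examples

**Winding corridors.** The theorems cover spirals, combs and mazes without loops, in which most surfaces are many bounces from the window. These examples also show why precision matters. If two albedos bounded by $\rho_+$ differ only on surfaces at least $j$ bounces away, then (1) gives $\|T_\Gamma-T'_\Gamma\|\le2\rho_+^j/(1-\rho_+)$.

**A spherical room.** Some restriction on shape is necessary. Inside a sphere $K$ is the averaging operator, so

$$Tl=\rho l+\rho\,\frac{\int\rho l}{|S|-\int\rho}.$$

A patch reveals only the integral of the albedo outside it.

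**One photograph and arbitrary albedo.** Theorem 3.2 needs a restriction on the albedo. Let $l\ge0$ be bounded and nonzero, and let $c=Tl$. Choose a set $O$ of positive area outside $\Gamma$ on which $c>0$, and put $c'=(1+\epsilon\mathbf 1_O)c$. Define $\rho'=c'/(l+Kc')$ where $c>0$, and $\rho'=\rho$ elsewhere. Then $\rho'/\rho$ lies between $(1+\epsilon)^{-1}$ and $1+\epsilon$. For small $\epsilon>0$, this is a different admissible albedo with the same photograph.

## 5 Conclusion and future work

For Lambertian buildings with a simple polygonal plan, exact light transport on one patch at the foot of a wall determines the whole inverse transport. For tiled buildings, one photograph does.

The proof uses that all occluding edges are vertical and that the foot is connected. Furniture, door lintels and free-standing pillars are therefore not covered. These cases remain open, as does a quantitative account of what can be recovered at finite precision.

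## Supplementary material

Identities between measurable functions hold almost everywhere. "Analytic" means real analytic.

### A Tools

#### A.1 Irradiance as a potential in four dimensions

Let $\Pi$ be the plane of a sensor. In this subsection choose coordinates with $\Pi=\{x_3=0\}$ and $n_x=(0,0,1)$. Let $b$ be an $L^2$ density on finitely many bounded oriented planar pieces in $x_3>0$. Its *unoccluded irradiance* on $\Pi$ is $Eb(x)=\int k(x,y)b(y)\,dy$. Visibility is ignored here, and $k$ may be negative.

Rotate the pieces about $\Pi$ in $\mathbb R^4$, sending $y$ to $\tilde y=(y_1,y_2,y_3\cos\varphi,y_3\sin\varphi)$, and rotate the normals likewise. The resulting hypersurfaces have area element $y_3\,d\varphi\,dy$. The *lift* of $b$ is their double-layer potential

$$w(z)=\frac1{2\pi^2}\int\!\!\int_0^{2\pi}\frac{\tilde n_y\cdot(z-\tilde y)}{|z-\tilde y|^4}\,b(y)\,y_3\,d\varphi\,dy .$$

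We describe rotation-invariant regions of $\mathbb R^4$ by their sections in $x_3\ge0$. We use three facts.

**(P1)** The lift is rotation invariant and harmonic off the rotated support of $b$. On $\Pi$ the integrand does not depend on $\varphi$, so $w=Eb$ there.

**(P2)** An analytic germ $f$ on $\Pi$ has exactly one rotation-invariant harmonic extension,

$$g=\sum_{j\ge0}\frac{(-\partial_1^2-\partial_2^2)^jf}{4^j(j!)^2}\,(z_3^2+z_4^2)^j .$$

Laplace's equation forces these coefficients, and Cauchy's estimates give convergence.

**(P3)** On a smooth hypersurface, a double-layer potential with $L^2$ density $b$ has one-sided limits $\pm b/2+Nb$, where $N$ is a pseudodifferential operator of order $-1$ [7; 23, §7.11]. Suppose $w$ agrees on one side of a piece with a function harmonic across it. Then $b$ is smooth there, because $\pm\frac12+N$ is elliptic. If $w$ agrees with that function on both sides, then $b=0$ there.

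#### A.2 Functions analytic along a pencil of lines

Let $x_0\ne e$ be points of a plane. Take Cartesian coordinates $(u,v)$ with $x_0=0$ and $e=(u_e,0)$. A *pencil function with centre $e$* near $x_0$ is a function

$$a\bigl(u,v/m(u)\bigr),\qquad m(u)=1-u/u_e,$$

where $a(u,t)$ is bounded, measurable, and holomorphic in $u$. The curves $t=\text{const}$ are the lines through $e$.

Our main example is $\int_{Y(x)}k(x,y)b(y)\,dy$, where the sources stay away from $x_0$ and $Y(x)$ depends only on the direction of $x-e$. This is a pencil function because $k$ is rational in $x$.

The analytic wave front set of a pencil function is conormal to its lines, and a function with empty analytic wave front set is analytic [11, §§8.4–8.6]. This gives:

**(W)** If a finite sum of pencil functions is analytic at $x$, then so is every term whose centre is the only centre on its line through $x$.

We also use the cross theorem [13]. Let $X,L$ be planar domains, $I\subset X$ an open real interval, and $L_0\subset L$ a nonempty open set. A separately holomorphic function on $(I\times L)\cup(X\times L_0)$ extends holomorphically to

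$$\{(u,\zeta):\ \omega_{I,X}(u)+\omega_{L_0,L}(\zeta)<1\}.$$

Here $\omega_{A,D}$ is the regularized supremum of the subharmonic functions that are at most 1 on $D$ and at most 0 on $A$. Both functions above are upper semicontinuous and less than 1. By a Möbius map, $X$ may be any proper subdomain of the Riemann sphere.

**Lemma A.1.** *Let $X$ and $I$ be as above, let $V\subset\mathbb C$ be an open sector with vertex 0, and let $C$ be holomorphic on $X\times V$. Suppose that for every $u\in I$,*

$$C(u,z)=G(u,z)\log z+G_0(u,z),$$

*with $G(u,\cdot)$ and $G_0(u,\cdot)$ holomorphic in a fixed disc about 0. Then $G$ and $G_0$ extend holomorphically to a neighbourhood of $X\times\{0\}$, and the identity persists.*

*Proof.* Put $z=e^\zeta$. For $u\in I$, the function $C$ extends to a half-plane $L=\{\operatorname{Re}\zeta<\gamma\}$. For all $u\in X$, it is holomorphic on a horizontal half-strip $L_0\subset L$. If $L_0$ contains the ray at height $\beta$, the maximum principle in two quadrants gives

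$$\omega_{L_0,L}(\zeta)\le\tfrac2\pi\,|\arg(\gamma+i\beta-\zeta)| .$$

This tends to 0 as $\operatorname{Re}\zeta\to-\infty$ in any horizontal strip. So over each relatively compact subdomain of $X$ that meets $I$, the cross theorem extends $C$ to left half-strips of any width.

There define $G=(C(u,\zeta+2\pi i)-C(u,\zeta))/2\pi i$ and $G_0=C-\zeta G$. Both are $2\pi i$-periodic in $\zeta$ for $u\in I$, hence for all $u$. They are therefore Laurent series in $z$. Their negative coefficients vanish on $I$, hence everywhere. ∎

Say that a function of $(u,v)$ *extends from $v>0$ at $u_0$* if, for $v>0$ near $(u_0,0)$, it agrees with a function analytic at that point.

**Lemma A.2.** *Let $f(u,v)=\sum_j a_j(u,v/m_j(u))$ be a finite sum. Assume that each $a_j$ is bounded and measurable on $X\times(0,\delta)$ and holomorphic in $u$. Assume that each $m_j$ is holomorphic and nonzero on $X$, positive at real points, and satisfies $|\arg m_j|<3\pi/4$.*

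*If $f$ extends from $v>0$ at one real point of $X$, the extension continues holomorphically to a neighbourhood of $X\times\{0\}$. Near every real point it agrees with $f$ for small $v>0$.*

*Proof.* The Cauchy transform

$$C(u,z)=\sum_j\int_0^\delta\frac{a_j(u,t)}{t-z/m_j(u)}\,dt \tag{3}$$

is holomorphic for $u\in X$ and $|\arg z-\pi|<\pi/4$. For real $u$ and small $\delta'$, it differs from $\int_0^{\delta'}f(u,v)(v-z)^{-1}dv$ by a function holomorphic near $z=0$. Where $f$ has an extension $\hat f$, we thus have $C=-\hat f\log z+G_0$ with $G_0$ holomorphic in $z$.

Apply Lemma A.1. At any real $u$, the jump of $C$ across the positive axis is $2\pi if$. This identifies $f$ with the continuation of $\hat f$. ∎

The lemma also holds for $v<0$. Using both sides with a single term shows that a pencil function analytic at one point is analytic along the line of the pencil through that point.

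### B Proof of Lemma 3.1

(1) By (1), $T-\rho$ has a nonnegative integrable kernel, and so does $T'-\rho'$. A finite-rank operator also has an integrable kernel. So multiplication by $\rho-\rho'$ on $\Sigma$ has an integrable kernel. As a measure, that kernel is carried by the diagonal, so it is zero.

(2) Define $J(\phi,\psi)=\phi+K\psi$ on $L^2(\Sigma)\oplus L^2(\Delta)$, and define $J'$ likewise. Partners are exactly the pairs with $J^*b=J'^*b'$. With $\chi=\phi+\psi/\rho$ we have $J(\phi,\psi)=\chi-T^{-1}\psi$. Since $\Delta$ is flat, $\langle\psi,K\psi\rangle=0$, and so

$$\langle J(\phi,\psi),TJ(\phi,\psi)\rangle=\langle\chi,T_\Sigma\chi\rangle-2\langle\chi,\psi\rangle+\langle\psi,\psi/\rho\rangle .$$

By part (1), $J^*TJ-J'^*T'J'$ therefore has rank at most $r$. Let $\mathcal N$ be its kernel. By coercivity, $\|Jq\|$ and $\|J'q\|$ are comparable for $q\in\mathcal N$.

For any $b$, the functional $J'q\mapsto\langle b,Jq\rangle$ is thus bounded on $J'\mathcal N$. So there is a $b'$ with $J^*b-J'^*b'\in\mathcal N^\perp$. This space has dimension at most $r$. Hence any $r+1$ functions have a nontrivial linear combination with a partner.

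Partition $S$ into $r+2$ measurable sets, each meeting every nonempty open set in positive measure. Take the indicators of $r+1$ of them. No nontrivial combination of these is smooth on any open set.

(3) The pairs of partners form a Hilbert space. It is the union of the closed subspaces $\{b=b'\text{ on }U_i\}$. By Baire's theorem, one $U_i$ works for all pairs.

Let $\mathcal G$ be the closure of $\{(Jq,J'q)\}$ in $L^2(S)\oplus L^2(S')$. Its orthogonal complement consists of the pairs $(b,-b')$ with $b,b'$ partners. Hence $(\phi,\phi)\in\mathcal G$ for all $\phi\in L^2(\Sigma\cup U_i)$.

The bounded form $\langle\phi,T\phi\rangle-\langle\phi',T'\phi'\rangle$ has rank at most $r$ on a dense subspace of $\mathcal G$, hence on $\mathcal G$. Restricting it to the pairs $(\phi,\phi)$ proves the claim. ∎

### C Proof of Lemma 3.2

Let $\Sigma$ be the maximal matched set, and identify the plan with the floor. Let $p\in\partial P$ be an endpoint of an open segment of the foot contained in $\Sigma$. We show that $H=H'$ and $p\in\Sigma$.

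This suffices. The part of the foot in $\Sigma$ is open and nonempty, and then none of its components has an endpoint. So it is the whole foot. Thus $\partial P\subset\partial P'$, and the two simple closed curves coincide.

Take polar coordinates at $p$, with the given segment along $\theta=0$. In a disc of radius $\epsilon$ about $p$, the plans are sectors $0<\theta<\alpha$ and $0<\theta<\alpha'$. An angle equals $\pi$ if $p$ is not a vertex. Let $W_0$ be the wall at $\theta=0$. Shrink $\epsilon$ so that its foot in the punctured disc lies in $\Sigma$. Call a surface point *near* if it lies over the disc, and *far* otherwise.

In each step we choose a sensor and partners $b,b'$. Let $f$ be the difference of the unoccluded irradiances of the near parts in front of the sensor, and let $w$ be the difference of their lifts.

Whenever all partners agree close to $p$ on a shared piece of a face, that piece belongs to $\Sigma$ close to $p$. This follows from Lemma 3.1(3) and maximality. Shared edges and vertices surrounded by such pieces have zero area, so they belong to $\Sigma$ too.

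**Step 1: the wall as sensor.** Use the part of $\Sigma$ in $W_0$. Give its plane coordinates $(s,h)$, where $s$ is distance from $p$ along $\theta=0$ and $h$ is height.

For $0<s<\epsilon/2$, a sensor point sees every near point in front of it. Which far points it sees does not depend on $h$. Their horizontal distance is at least $\epsilon/2$, so their contribution is holomorphic for $|\operatorname{Im}h|<\epsilon/4$. Thus $Kb=K'b'$ gives

$$f(s,h)=a(h,s) \tag{4}$$

for small $h>0$, where $a$ is bounded and is holomorphic in $h$ on that strip.

Since $b=b'$ near the foot of $W_0$, the function $f$ is analytic across $h=0$ for these $s$. So (4) holds for all real $h<\min(H,H')$. Moreover, $f$ is analytic at $(0,h)$ when $h<0$.

By Lemma A.2, $a$ extends from $s>0$ along the whole vertical line through $p$. By (P2), the extension is the trace of a harmonic function $g$ in a thin tube about a long segment of that line. Within the tube, (P1) and (P2) give $w=g$ on both of the regions

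$$\{h<0\}\qquad\text{and}\qquad\{0<h<\min(H,H'),\ \theta<\min(\alpha,\alpha',\pi)\}.$$

If $\alpha<\min(\alpha',\pi)$, the second region borders a wall of $S$ that is absent from $S'$. By (P3), every $b$ with a partner is then smooth on part of that wall. This contradicts Lemma 3.1(2). The same argument at the ceiling excludes $H<H'$. By symmetry,

$$H=H',\qquad \min(\alpha,\pi)=\min(\alpha',\pi).$$

Now (P3) gives $b=b'$ near $p$ on the floor sector $0<\theta<\min(\alpha,\pi)$.

If $\alpha<\pi$, the region $\theta>\alpha$ of the tube is connected to $\{h<0\}$. So $w=g$ on both sides of the next wall, and $b=b'$ on that wall near $p$. Repeating the step from that wall covers $W_0$ near $p$. Hence $p\in\Sigma$.

**Step 2: the floor as sensor.** We may now assume $\pi\le\alpha\le\alpha'$, and $\Sigma$ contains a floor half-disc $0<\theta<\pi$. Use as sensor a short sector $\Theta$ at $p$ with directions $\theta_*<\theta<\pi$. Choose $\theta_*>\alpha'-\pi$ so that no line from $p$ to another vertex of either plan has direction in $[\theta_*,\pi)$. Make $\Theta$ so short that it meets no line through two such vertices.

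Every point of $\Theta$ sees all near wall and ceiling points. Fix a far point $y$, with projection $\bar y$ not a vertex. Its visibility from $x\in\Theta$ can change only across lines joining $\bar y$ to a vertex. These lines cut disjoint chords in $\Theta$.

No change occurs across a line through $p$. In that case the segment from $x$ to $\bar y$ either stays away from $p$, or leaves the plan just after passing it, since $\theta+\pi\in(\alpha',2\pi)$.

The visibility indicator on $\Theta$ therefore has the form

$$\varepsilon_0(y)+\sum_{e\ne p}\varepsilon_e(y)\,\mathbf 1[x\text{ is left of the line from }\bar y\text{ to }e],$$

where $e$ runs over vertices and the coefficients are bounded and measurable. Each indicator depends on $x$ only through the direction of $x-e$. Integrating in both buildings gives

$$f+f_0+\sum_{e}f_e=0\quad\text{on }\Theta. \tag{5}$$

Here $f_0$ is analytic at $p$, and the $f_e$ are pencil functions near $p$ with distinct centres. In the punctured disc, $f$ is analytic off the rays $\theta=\alpha,\alpha'$. It is analytic across $\theta=0$ because $b=b'$ near the foot of $W_0$.

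By (W), each $f_e$ is analytic on $\Theta$. By propagation along its pencil, it is analytic near $p$ on the open half-plane that is bounded by the line $pe$ and contains $\Theta$.

Group the $f_e$ according to their line $pe$, obtaining sums $G_1,\dots,G_n$. Order the lines so that their directions satisfy $\theta_*>\theta_1>\dots>\theta_n\ge0$. We claim that each $G_i$ extends analytically at $p$ from its half-plane.

Suppose this holds for the earlier groups, and replace them by their extensions. Near $p$, identity (5) then continues to the sector $\theta_i<\theta<\pi$. Every term except $G_i$ is analytic across the ray $\theta_i$. So $G_i$ extends at a point of that ray, and by Lemma A.2 it extends at $p$. This proves the claim by induction.

It follows that $f$ agrees on $\Theta$ with a function analytic at $p$. Let $g$ be the harmonic extension of that function. Near $p$ we have $w=g$ on $0<\theta<\alpha$. Continuing through $W_0$, where the density vanishes near the foot, gives $w=g$ on $\alpha'<\theta<2\pi$.

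If $\alpha<\alpha'$, then (P3) again contradicts Lemma 3.1(2). So $\alpha=\alpha'$, and $b=b'$ near $p$ on both walls. If $\alpha=\pi$, this proves $p\in\Sigma$.

**Step 3: the floor behind a reflex corner.** Let $\alpha>\pi$, and use the wall at $\theta=\alpha$ as sensor. The near surfaces in front of it are the floor and ceiling over $\alpha-\pi<\theta<\alpha$.

In coordinates $(s,h)$ for this wall, (4) holds again. Now $f$ is analytic at $(0,h)$ for $0<h<H$. Lemma A.2 and (P2) give a harmonic $g$ in a tube about the vertical line, with $w=g$ for $0<h<H$.

By Step 1, the floor density vanishes near $p$ on $\alpha-\pi<\theta<\pi$. Continuing through this gap gives $w=g$ for $h<0$. By (P3), $b=b'$ on the rest of the floor near $p$. Hence $p\in\Sigma$. ∎

### D Proof of Lemma 3.3

The floor does not see itself, so we discard the floor part of $d$. The rest is supported above some positive height. For $y$ in that support, $k(x,y)$ is holomorphic in $x$ on a fixed complex neighbourhood of the floor plane.

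**Pockets.** Let $x\in P$ lie on no line through two vertices. The part of the plan hidden from $x$ is a disjoint union of *pockets* [8]. There is one for each visible reflex vertex $e$ past which the ray from $x$ continues into $P$. That continuation, up to the next wall, is the *lid* of the pocket.

Let $N_e(x)$ be the integral of $k(x,y)d(y)$ over the walls and ceiling of the pocket. It is a pencil function with centre $e$, and

$$Kd=Ed-\sum_eN_e\quad\text{on the floor}. \tag{6}$$

We will show that every $N_e$ vanishes. Then $Ed=0$ on an open part of the floor. By (P1) and (P2), the lift of $d$ vanishes inside the rotated building. Since $d=0$ near the foot, it also vanishes on the connected exterior. By (P3), $d=0$.

**Choice of a pocket.** At a reflex vertex $e$, write the plan locally as $0<\theta<\alpha$. Points close to $e$ have a pocket at $e$ when $0<\theta<\alpha-\pi$, or in the mirror image of this range. The lines through $e$ and other vertices cut these ranges into finitely many open *fans*. As $\theta$ increases in the first range, the pocket shrinks.

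Close to $e$ we have $Kd=0$, so (6) and (W) make $N_e$ analytic on each fan near $e$. It is also analytic along every ray from $e$. If it vanishes on an open subset of a fan near $e$, it therefore vanishes on the whole fan.

Suppose some fan has $N_e\not\equiv0$. Choose one whose closed pockets contain the fewest vertices. After a reflection, it lies in $0<\theta<\alpha-\pi$. Among such fans in this range at $e$, take the last, and let $\theta_1$ be its upper bounding direction.

Choose $x_0$ on the ray $\theta_1$, close to $e$. Let $\ell$ be the line through $x_0$ and $e$. No other line through two vertices passes through $x_0$. Take coordinates in which $x_0=0$, the line $\ell$ is the $u$-axis, $e=(u_1,0)$ with $u_1>0$, and the chosen fan lies in $v>0$. For a vertex $(u_j,0)$, write $m_j=1-u/u_j$.

Call a pocket *forward* if its vertex lies on $\ell$ with $u\ge u_1$, and *backward* if it lies on $\ell$ with $u<0$. For $x$ near $x_0$ with $\pm v>0$, let $F^\pm$ and $B^\pm$ be the sums of the forward and backward pocket integrals. Extended by zero to the other side of $\ell$, their terms are pencil functions. By (W), all the other pocket integrals are analytic at $x_0$. Thus

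$$F^\pm+B^\pm=G\quad\text{for }\pm v>0, \tag{7}$$

with a single function $G$ analytic at $x_0$.

For $v>0$, the corner at $e$ hides all other forward vertices, so $F^+=N_e$.

For $v<0$, each forward sight line crosses the lid of a fixed pocket of the chosen fan, or enters that pocket at $e$. So each forward pocket is contained in that pocket. A forward pocket at $e$ belongs to the next fan. One at another vertex does not contain $e$, and so has fewer vertices. By the choice of fan, $F^-=0$.

It remains to show that $F^+=0$. We must rule out cancellation between forward and backward pockets.

**Step 1: $F^+$ extends analytically at $x_0$.** Fix $u^*>u_1$. Since $G=B^-$ for $v<0$, Lemma A.2 continues $G$ along the segment $[0,u^*]$. Write $N_e=a(u,v/m_1(u))$. The function $a$ is holomorphic in $u$ near this whole segment. By (7),

$$N_e+B^+-G=0\quad\text{for }v>0\text{ near }x_0 .$$

Form the transform (3) of this sum, using the multiplier 1 for $G$. For real $u$ near 0, it is holomorphic at $z=0$.

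Move $u$ from 0 to $u^*$ along a path that passes just above $u_1$. The cut $m_1(u)[0,\delta]$ turns through the lower half-plane, and all other cuts stay near the positive axis. So $C$ is holomorphic for $u$ near the path and $|\arg z-\pi/2|<\pi/4$. By Lemma A.1, it agrees on this sector with a function $R_+$ holomorphic at $(u^*,0)$. A path just below $u_1$ similarly gives a function $R_-$ on the opposite sector.

For real $u$ near $u^*$, it follows that $C=R_+$ on an upper half-disc and $C=R_-$ on a lower half-disc. Now $m_1(u)<0$, and only the term $N_e$ has its cut on the negative axis. The jump across that cut gives

$$2\pi i\,a(u,t)=(R_--R_+)\bigl(u,m_1(u)t\bigr)\quad\text{for small }t>0 .$$

So $a$ extends from $t>0$ at $u^*$. By Lemma A.2 it extends at 0. Hence $F^+$ extends at $x_0$, and by (7) so does $B^+$.

**Step 2: the extension is zero.** Denote extensions by hats. By (7), near $x_0$ we may define

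$$M=\hat F^+-\hat F^-=-(\hat B^+-\hat B^-)=\sum_{n\ge0}M_n(u)v^n .$$

As $x\to x_0$ from either side, each forward pocket tends to a limit. It differs from that limit by a thin triangle along the half-line $\ell_+=\{(u,0):u\ge u_1\}$. Accordingly,

$$F^\pm=\Lambda^\pm+\sum_ja_j^\pm\bigl(u,v/m_j(u)\bigr),$$

where $\Lambda^\pm$ integrates over the limiting pockets, and $a_j^\pm$ integrates, with a sign, over the surfaces above the thin triangles. The functions $\Lambda^\pm$ are analytic, so both sums extend at $x_0$.

The two limiting regions agree except over $\ell_+$. To see this, recall that a point lies in the pocket at a vertex exactly when the shortest path to it from $x$ first bends at that vertex. Shortest paths in a simple polygon are unique, so their initial directions vary continuously with $x$. If the path from $x_0$ starts forward along $\ell$ and later bends, its endpoint lies in both limits. If it starts in any other direction, its endpoint lies in neither. So $\Lambda^+-\Lambda^-$ involves only walls over $\ell_+$.

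Let $X$ be a small neighbourhood of $\{\operatorname{Re}u\le0\}\cup\{\infty\}$ in the Riemann sphere. Take $u\in X$, small $t$, a forward multiplier $m_j$, and $x=(u,tm_j(u),0)$. For $y$ over a thin neighbourhood of $\ell_+$,

$$|(x-y)\cdot(x-y)|\ge \text{const}\cdot(1+|u|)^2 .$$

Indeed, when $t=0$ and $y$ is over $\ell_+$, the zeros of this quadratic are $u=y_1\pm iy_3$, with $y_1\ge u_1$. Hence the $a_j^\pm$ and $\Lambda^+-\Lambda^-$ are holomorphic for $u\in X$ and vanish at $u=\infty$.

Apply Lemma A.2 to each of the two sums in the coordinates $(u,v/m_1)$. The multipliers become $m_j/m_1$. Their arguments lie in $(-\pi/2,\pi/2)$ on the closed left half-plane, including $\infty$. We conclude that $M_nm_1^n$ continues holomorphically to $X$ and vanishes at $\infty$. So $M_n$ continues to the closed left half-plane and tends to zero at infinity.

The same argument for $\hat B^+-\hat B^-$ continues $M_n$ to the closed right half-plane, again with limit zero. By Liouville's theorem, $M_n=0$ for all $n$.

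Thus $N_e=F^+=0$ on an open subset of the chosen fan near $e$. This is a contradiction. ∎

### E Proof of Theorem 3.2

Parametrize each wall by the unit square, and the floor and ceiling by horizontal position. In these coordinates, a tiled albedo is a finite linear combination of indicators of triangles on each face.

Fix the number of vertices, the numbers of triangles, and bounds $1/n\le\rho\le1-1/n$. The buildings of this type with window $\Gamma$ are described by a parameter $\tau$ in a σ-compact subset of a Euclidean space. There are countably many types.

**Hölder dependence.** We claim that for bounded $\phi,\psi$ supported in $\Gamma$, the map $\tau\mapsto\langle\phi,T_\tau\psi\rangle$ is locally Hölder with exponent $1/4$.

Identify nearby surfaces by piecewise affine maps that preserve faces, fix $\Gamma$, and depend in a Lipschitz way on the geometry. Let $\sigma_\tau$ be the area Jacobian. Let $\kappa_\tau(x,y)$ be the kernel of $K$, including visibility, multiplied by $\sigma_\tau(x)\sigma_\tau(y)$. The resolvent identity and the $L^\infty$ bound on $T$ give

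$$|\langle\phi,(T_\tau-T_{\tau'})\psi\rangle|\le\text{const}\cdot\Bigl(\|\sigma_\tau/\rho_\tau-\sigma_{\tau'}/\rho_{\tau'}\|_{L^1}+\|\kappa_\tau-\kappa_{\tau'}\|_{L^1}\Bigr).$$

Put $\eta=|\tau-\tau'|$ and $\delta=\eta^{1/4}$. The first norm is $O(\eta)$. For the second, we distinguish three kinds of pairs $(x,y)$.

- Pairs on different faces within distance $\delta$ have $x$ within $O(\delta)$ of an edge. Since $K1=1$, they contribute $O(\delta)$.
- Other pairs that are visible in both buildings contribute $O(\eta\delta^{-3})$, by differentiating $k$.
- A pair visible in only one building has its projected segment pass through a vertex at some intermediate geometry. Its line therefore passes within $O(\eta)$ of a vertical edge. On visible pairs, $k\,dx\,dy$ is a constant multiple of the invariant measure on lines, and each line carries boundedly many pairs. By Crofton's formula, these pairs contribute $O(\eta)$.

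The total is $O(\eta^{1/4})$, which proves the claim.

**Dimension count.** Fix two types. Let $\tau\in\mathbb R^D$ now describe a pair of buildings, and put $A_\tau=T_\Gamma-T'_\Gamma$. If the buildings differ, Theorem 3.1 shows that $A_\tau$ has infinite rank. The indicators $\mathbf 1_{Q_j}$ span a dense subspace of $L^2(\Gamma)$. So there are index sets $\mathcal I,\mathcal J$ of size $4D+1$ for which the matrix

$$\bigl(\langle\mathbf 1_{Q_i},A_\tau\mathbf 1_{Q_j}\rangle\bigr)_{i\in\mathcal I,\ j\in\mathcal J}$$

is invertible.

Fix $\mathcal I$ and $\mathcal J$, and consider all $\tau$ for which this matrix is invertible. The event that $A_\tau l=0$ for some such $\tau$ is σ-compact, hence measurable.

Condition on the $\xi_j$ in (2) with $j\notin\mathcal J$. The equation $A_\tau l=0$ then determines $(\xi_j)_{j\in\mathcal J}$ as a locally $1/4$-Hölder function of $\tau$. The image of this function has Hausdorff dimension at most $4D$, so it is a null set in $\mathbb R^{4D+1}$. By Fubini's theorem, the event has probability zero.

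A countable union over the types and the index sets completes the proof. ∎
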